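# Ergodicity of the Gibbs zig-zag sampler by comparison with a free process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs zig-zag sampler moves one block of parameters by a zig-zag process and updates another at Poisson times. We give a short proof of the theorem of Sachs, Sen, Lu and Dunson that it is ergodic from every starting point, under the original assumptions. The proof consists of one comparison with a process with independent coordinates and one Doeblin inequality. The same comparison supplies the minorization for geometric ergodicity. One of the original hypotheses for that second result cannot be satisfied, so we also prove its conclusion under a replacement that can.

## 1 Introduction

Piecewise deterministic Markov processes (PDMPs) provide non-reversible methods for posterior sampling, a leading example being the zig-zag (ZZ) process (Bierkens et al., 2019a). Sachs et al. (2023) combined this process with conventional Markov chain updates of hyperparameters to obtain the Gibbs zig-zag (GZZ) sampler. Their ergodic theorem justifies its use: the law of the process converges to the target from every starting point, and trajectory averages converge almost surely. Their result on geometric ergodicity builds on the same estimates.

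The proof of Sachs et al. follows the approach that Bierkens et al. (2019b) developed for switching rates that may vanish. It uses control sequences, a thinning construction and a submersion lemma of Benaïm et al. (2015). Three lemmas establish absolute continuity at a random time, the existence of a continuous component, and non-evanescence. The theory of $T$-processes (Tweedie, 1994; Meyn and Tweedie, 1993) then gives irreducibility and Harris recurrence, and a further argument deals with a skeleton chain. We know of no later proof for the GZZ process.

Several earlier ideas suggest a shorter route, and we use them here. Bierkens et al. (2019a) prove uniqueness of the invariant measure of a ZZ process with positive rates by changing measure to a product of one-dimensional processes. Bertazzi and Bierkens (2022) obtain small sets from explicit one-dimensional computations with few flips. For general Markov chains, Kulik and Scheutzow (2015) and Scheutzow and Schindler (2021) derive convergence from equivalence properties of transition probabilities. Closest to our convergence step is Forré (2026), who combines Doeblin's argument with asymptotic absolute continuity and the fact that domination by a multiple of the invariant measure persists in time.

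In this article, we read both absolute continuity and minorization off a single likelihood ratio. Absolute continuity and invariance make the laws of the process tight, and one inequality then gives convergence. No control argument, irreducibility theory or recurrence theory is needed. The ergodic theorem uses two outside results: invariance for the ordinary ZZ process, which the original proof also uses, and Birkhoff's theorem.

Section 2 recalls the ZZ process. Section 3 describes the GZZ process and the comparison process and outlines the argument, and Section 4 concludes. Precise statements are in Appendix A and complete proofs in Appendix B.

## 2 The zig-zag sampler

Let $\Psi\in C^1(\mathbb R^p)$ be such that $e^{-\Psi}$ is integrable. The ZZ process has position $\xi\in\mathbb R^p$ and velocity $\theta\in\{-1,1\}^p$. It moves according to $\dot\xi=\theta$, and the sign of $\theta_i$ is flipped at rate
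$$
\{\theta_i\partial_i\Psi(\xi)\}^++\gamma_i(\xi)\qquad(i=1,\dots,p),
$$
where the $\gamma_i\ge0$ are continuous. We write $F_i\theta$ for the velocity after this flip. By Theorem 2.2 of Bierkens et al. (2019a), the process preserves the probability measure under which $\xi$ has density proportional to $e^{-\Psi}$ and $\theta$ is independent and uniform.

## 3 The Gibbs zig-zag sampler

### 3.1 Process description

Let $U\in C^2(\mathbb R^p\times\mathbb R^r)$, and let $\pi\propto e^{-U(\xi,\alpha)}\,d\xi\,d\alpha$ be a probability measure. Its product with the uniform law of $\theta$ is a measure $\tilde\pi$ on
$$
\Omega=\mathbb R^p\times\mathbb R^r\times\{-1,1\}^p .
$$
For $x=(\xi,\alpha,\theta)\in\Omega$ and continuous $\gamma_i\ge 0$, put
$$
\lambda_i(x)=\{\theta_i\partial_{\xi_i}U(\xi,\alpha)\}^++\gamma_i(\xi,\alpha).
$$
Let $\mathcal Q$ be a Markov kernel that changes only $\alpha$ and preserves $\pi(d\alpha\mid\xi)$ for each $\xi$.

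The GZZ process $X_t=\{\xi(t),\alpha(t),\theta(t)\}$ applies $\mathcal Q$ at the times of an independent Poisson process of rate $\eta>0$. We call these events *updates*. Between updates, $\alpha$ is fixed and $(\xi,\theta)$ is a ZZ process with rates $\lambda_i$. Since the speed is finite and the rates are locally bounded, there are almost surely finitely many events in bounded time. The generator is
$$
\mathcal Lf=\mathcal L_{\rm ZZ}f+\eta(\mathcal Qf-f),\qquad
\mathcal L_{\rm ZZ}f=\theta\cdot\nabla_\xi f+\sum_{i=1}^p\lambda_i\{f(\xi,\alpha,F_i\theta)-f\}.
$$
We write $\mathbb P_x$ for the law of the process started at $x$, and $P_t$ for its transition kernel.

### 3.2 The free process

Suppose that $\mathcal Q$ draws the new value $\alpha'$ from a density $q(\xi,\alpha;\alpha')$. The *free process*, with law $\mathbb P^0_x$, is obtained by replacing each $\lambda_i$ by $1$ and $q$ by the standard Gaussian density $q_0(\alpha')$. Its components $(\xi_1,\theta_1),\dots,(\xi_p,\theta_p)$ and $\alpha$ are independent.

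A path from $x$ on $[0,t]$ is determined by the times and types of its events and the new values of $\alpha$. Multiplying the densities of successive events shows that, under $\mathbb P_x$, these data have density
$$
\exp\Big\{-\eta t-\int_0^t\sum_i\lambda_i(X_s)\,ds\Big\}
\prod_{\text{flips }(s,i)}\lambda_i(X_{s-})
\prod_{\text{updates }s}\eta\, q\{\xi(s),\alpha(s-);\alpha(s)\}.
$$
Dividing by the same expression for the free process gives $d\mathbb P_x=\Lambda_t\,d\mathbb P_x^0$ on paths up to time $t$, where
$$
\Lambda_t=\exp\Big\{pt-\int_0^t\sum_i\lambda_i(X_s)\,ds\Big\}
\prod_{\text{flips }(s,i)}\lambda_i(X_{s-})
\prod_{\text{updates }s}\frac{q\{\xi(s),\alpha(s-);\alpha(s)\}}{q_0\{\alpha(s)\}}.
\tag{1}
$$

### 3.3 Ergodic properties

Two facts about the free process can be checked one coordinate at a time. Its state has a density once every component has jumped. Also, for starting points in a bounded set, paths with at most two flips per coordinate put a density bounded below on a fixed cube. Equation (1) transfers both facts to the GZZ process (Lemma 5).

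By the first fact, $P_t(x,\cdot)$ is eventually dominated by a multiple of $\tilde\pi$, up to a small error. Almost all of its mass therefore stays in one compact set. By the second fact, Doeblin's contraction applies on that set. This proves ergodicity (Theorem 2). Adding a Lyapunov function gives geometric ergodicity (Theorem 4).

## 4 Discussion

The argument is short because the switching rates are positive. A coordinate can then be flipped wherever the others are, so no multidimensional path has to be constructed. For rates that vanish, the reachability analysis of Bierkens et al. (2019b) addresses a real difficulty that our method does not.

For geometric ergodicity, the simplification lies in the minorization. The ZZ drift computation is that of Bierkens et al. (2019b), and, like Sachs et al. (2023), we conclude with Harris' theorem. We add a term to the Lyapunov function to handle the region where $\xi$ is bounded and $\alpha$ is large. The resulting conditions still restrict the coupling between $\xi$ and $\alpha$, and it would be useful to extend them to common hierarchical priors.

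## Appendix A: Ergodic properties

### A.1 Additional notation

For a signed measure $\sigma$, let $\|\sigma\|=|\sigma|(\Omega)$. For a positive function $V$, let $\|\varphi\|_V=\sup|\varphi|/V$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. The boxes $K_R$ and slabs $D_R$ are
$$
K_R=[-R,R]^{p+r}\times\{-1,1\}^p,\qquad
D_R=[-R,R]^p\times\mathbb R^r\times\{-1,1\}^p .
$$

### A.2 Invariant measure and ergodicity

**Proposition 1.** *For all $t\ge0$, $\tilde\pi P_t=\tilde\pi$.*

The following is Assumption 1 of Sachs et al. (2023), with smoothness of $q$ relaxed to continuity. Theorem 2 is their Theorem 2.

**Assumption 1** (on $\mathcal Q$ and the rates).

(A) The kernel $\mathcal Q$ has a jointly continuous, strictly positive density $q$.

(B) For some $\underline\lambda>0$, we have $\lambda_i\ge\underline\lambda$ on $\Omega$ for all $i$.

**Theorem 2.** *Under Assumption 1, $\tilde\pi$ is the only invariant probability measure, and $\|P_t(x,\cdot)-\tilde\pi\|\to0$ for every $x\in\Omega$. Moreover, for every $x\in\Omega$ and every $\tilde\pi$-integrable $\varphi$,*
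$$
\frac1t\int_0^t\varphi(X_s)\,ds\longrightarrow\tilde\pi(\varphi)\qquad\mathbb P_x\text{-almost surely}.
\tag{2}
$$

As usual, (2) refers to paths on which the averages are defined, that is, on which $s\mapsto\varphi(X_s)$ is locally integrable. This is automatic for locally bounded $\varphi$. For any integrable $\varphi$, it holds almost surely from $\tilde\pi$-almost every $x$, by Fubini's theorem.

### A.3 Geometric ergodicity

Here the updates are exact, so that $\mathcal Q$ draws from $\pi(\cdot\mid\xi)$. The next assumption consists of parts (A) and (B) of Assumption 2 of Sachs et al. (2023).

**Assumption 2** (on $U$ and $\gamma_i$).

(A) There are nonnegative functions $g_1,g_2$ of $\xi$, tending to zero at infinity, such that for all large $|\xi|$ and all $\alpha$,
$$
\max\{1,\|\mathrm{Hess}_\xi U\|\}\le g_1(\xi)\,|\nabla_\xi U|,\qquad |\nabla_\xi U|\le g_2(\xi)\,U .
$$
The matrix norm is the Frobenius norm.

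(B) For some $\overline\gamma<\infty$, we have $\gamma_i\le\overline\gamma$ for all $i$.

The original states (A) with quotients. The two forms agree, since division by $U$ requires $U\neq0$ for large $|\xi|$, and integrability of $e^{-U}$ then forces $U>0$ there.

For $a,\delta>0$ with $\overline\gamma\delta<a<1$, define
$$
V=\exp\Big\{aU+\sum_{i=1}^p\phi(\theta_i\partial_{\xi_i}U)\Big\},\qquad
\phi(s)=\tfrac12\,\mathrm{sign}(s)\log(1+\delta|s|).
$$
The remaining part of the original assumption is the following.

**(C)** For some $\varepsilon>0$, all $\theta$, and all $(\xi,\alpha)$ outside a ball,
$$
\int\frac{V(\xi,\alpha',\theta)}{V(\xi,\alpha,\theta)}\,e^{-U(\xi,\alpha')}\,d\alpha'+\varepsilon<\int e^{-U(\xi,\alpha')}\,d\alpha' .
$$

This requires $\mathcal QV<V$ outside a ball, which is impossible. We therefore also consider a condition that allows an update to increase $V$ on average by any fixed factor. Its second half covers bounded $\xi$, about which (A) says nothing.

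**(C′)** For some $\kappa<\infty$, we have $\mathcal QV\le\kappa V$ on $\Omega$. In addition, $\nabla_\xi U$ is bounded on each slab $D_R$.

**Proposition 3.** *(i) Condition (C) never holds.*

*(ii) Condition (C′) holds if $U=U_1(\xi)+b(\xi,\alpha)+U_2(\alpha)$, where $b$ and $\nabla_\xi b$ are bounded, $U_2$ is bounded below, and $\int e^{-(1-a)U_2}\,d\alpha<\infty$.*

Part (ii) takes the place of Theorem 3 of Sachs et al. (2023), which asserts (C) for such decompositions. For example, $U=|\xi|^2+|\alpha|^2$ with $\gamma_i=1$ satisfies Assumptions 1 and 2 and (C′).

**Theorem 4.** *Suppose that the updates are exact, that Assumptions 1 and 2 hold, and that (C) or (C′) holds. Then there are $C,\lambda>0$ such that, whenever $\|\varphi\|_V<\infty$,*
$$
\|P_t\varphi-\tilde\pi(\varphi)\|_V\le Ce^{-\lambda t}\,\|\varphi-\tilde\pi(\varphi)\|_V\qquad(t\ge0).
$$

The case (C) is Theorem 4 of Sachs et al. (2023), and it is vacuous by Proposition 3. The content of the theorem is the case (C′).

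## Appendix B: Proofs

### B.1 Proof of Proposition 1

Let $S_t$ be the transition kernel of the process without updates. For almost every $\alpha$, the result quoted in Section 2 applies with $\Psi=U(\cdot,\alpha)$, so $S_t$ preserves $\tilde\pi$. So does $\mathcal Q$. Given the update times $s_1<\dots<s_n$ in $[0,t]$, the transition kernel of the GZZ process is
$$
S_{s_1}\mathcal Q\,S_{s_2-s_1}\cdots\mathcal Q\,S_{t-s_n},
$$
which therefore preserves $\tilde\pi$. Averaging over the update times proves the claim. ∎

### B.2 Proof of Theorem 2

Let $\nu$ be the uniform probability measure on $[-1,1]^{p+r}\times\{(1,\dots,1)\}$.

**Lemma 5** (Comparison). *Let Assumption 1 hold.*

*(i) If $\tilde\pi(N)=0$, then $P_t(x,N)\le pe^{-\underline\lambda t}+e^{-\eta t}$ for all $x$ and all $t>0$.*

*(ii) If $R\ge1$ and $t\ge R+3$, there is $\beta>0$ such that $P_t(x,\cdot)\ge\beta\nu$ for all $x\in K_R$.*

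*Proof.* (i) Let $E$ be the event that, by time $t$, every velocity component has flipped and an update has occurred. Each component flips at rate at least $\underline\lambda$, so
$$
\mathbb P_x(E^c)\le pe^{-\underline\lambda t}+e^{-\eta t}.
$$
Under $\mathbb P^0_x(\cdot\mid E)$, the variables $\xi_1(t),\dots,\xi_p(t),\alpha(t)$ are independent, and $\alpha(t)$ is Gaussian. Each $\xi_i(t)$ also has a density. Indeed, given its number of flips, it is a non-constant affine function of the flip times, which are uniform on a simplex. Since $N$ is Lebesgue null, $\mathbb P^0_x(E,\,X_t\in N)=0$. By (1), $\mathbb P_x(E,\,X_t\in N)=0$ as well.

(ii) Fix $x=(\xi,\alpha,\theta)\in K_R$. Let $G$ be the event that, during $[0,t]$:

- each component $i$ flips exactly once if $\theta_i=-1$, and exactly twice if $\theta_i=1$;
- there is exactly one update, and its value lies in $[-1,1]^r$.

On $G$ we have $\theta(t)=(1,\dots,1)$ and $\xi_i(t)=\xi_i+t-2u_i$, where $u_i$ is the time that component $i$ spends at velocity $-1$.

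Under $\mathbb P_x^0$, restricted to the prescribed number of flips of component $i$, the variable $u_i$ has sub-probability density $e^{-t}$ (one flip) or $e^{-t}(t-u)$ (two flips) on $(0,t)$. Both are at least $e^{-t}$ on $[1,t-1]$. As $u_i$ ranges over this interval, $\xi_i(t)$ covers $[-1,1]$, because $t-2\ge R+1$. The update contributes the sub-probability density $\eta te^{-\eta t}q_0$ on $[-1,1]^r$. By independence,
$$
\mathbb P^0_x(G,\ X_t\in\cdot)\ge\beta_0\nu,
$$
with $\beta_0>0$ independent of $x$.

On $G$ the path stays in $K_{R+t}$. On this box the rates are at most some $\overline\lambda<\infty$, and $q(\cdot\,;\alpha')\ge\underline q>0$ for $\alpha'\in[-1,1]^r$. Since $q_0\le1$, equation (1) gives
$$
\Lambda_t\ge\beta_1:=e^{-p\overline\lambda t}\min(1,\underline\lambda)^{2p}\,\underline q\qquad\text{on }G.
\tag{3}
$$
Take $\beta=\beta_0\beta_1$. ∎

**(I) Convergence in total variation.** Fix $x$ and $\varepsilon>0$, and put $\sigma_t=P_t(x,\cdot)-\tilde\pi$. By Lemma 5(i), there is $s$ such that the part of $P_s(x,\cdot)$ singular to $\tilde\pi$ has mass less than $\varepsilon$. Truncating the density of the other part at a large level $M$ gives
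$$
P_s(x,\cdot)\le M\tilde\pi+\rho,
$$
where $\rho$ is a positive measure of mass at most $\varepsilon$. By invariance, $P_t(x,A)\le M\tilde\pi(A)+\varepsilon$ for all $t\ge s$ and all measurable $A$. Choose $K=K_R$ with $R\geq 1$ and $(M+1)\tilde\pi(K^c)\le\varepsilon$. Since $\sigma_t(\Omega)=0$,
$$
|\sigma_t(K)|\le|\sigma_t|(K^c)\le2\varepsilon\qquad(t\ge s).
$$

Let $T=R+3$. By Lemma 5(ii), the kernel $P_T(y,\cdot)-\beta\mathbf 1_K(y)\nu$ is nonnegative and has mass $1-\beta\mathbf 1_K(y)$. As $\sigma_{t+T}=\sigma_tP_T$, it follows that for $t\ge s$,
$$
\|\sigma_{t+T}\|\le\|\sigma_t\|-\beta|\sigma_t|(K)+\beta|\sigma_t(K)|\le(1-\beta)\|\sigma_t\|+4\beta\varepsilon .
$$
Hence $\limsup_{t\to\infty}\|\sigma_t\|\le4\varepsilon$, and $\varepsilon$ was arbitrary. If $\mu$ is any invariant probability measure, dominated convergence gives $\mu=\mu P_t\to\tilde\pi$, which proves uniqueness.

**(II) Trajectory averages.** This step is classical (see Meyn and Tweedie, 2009, Chapter 17). Let $A$ be a shift-invariant event and let $h(x)=\mathbb P_x(A)$. The Markov property and (I) give $h=P_th\to\tilde\pi(h)$, so $h$ is constant. The conditional probability of $A$ given the path up to time $t$ equals $h(X_t)$ and tends to $\mathbf 1_A$, so this constant is $0$ or $1$. In particular, the stationary process is ergodic.

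Now let $A$ be the event that, for some integer $n$, the function $s\mapsto\varphi(X_s)$ is locally integrable on $[n,\infty)$ and
$$
\frac1t\int_n^t\varphi(X_s)\,ds\longrightarrow\tilde\pi(\varphi).
$$
This event is shift-invariant. By Birkhoff's theorem, it has probability one for the stationary process. Thus $\mathbb P_x(A)=1$ for every $x$, which implies (2). ∎

### B.3 Proof of Proposition 3

(i) Fix $\theta$, and fix $\xi$ so large that $(\xi,\alpha)$ is outside the ball for every $\alpha$. Condition (C) says that $V(\xi,\cdot,\theta)$ is everywhere strictly greater than its mean under $\pi(\cdot\mid\xi)$. This is impossible.

(ii) The difference $\nabla_\xi U(\xi,\alpha)-\nabla_\xi U(\xi,0)$ is bounded, so $\nabla_\xi U$ is bounded on slabs. Since $\phi$ is Lipschitz and $b$ is bounded,
$$
V(\xi,\alpha,\theta)\asymp V(\xi,0,\theta)\,e^{aU_2(\alpha)},\qquad \pi(\alpha\mid\xi)\asymp e^{-U_2(\alpha)}.
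$$
Therefore $\mathcal QV/V\asymp e^{-aU_2(\alpha)}\int e^{-(1-a)U_2(\alpha')}\,d\alpha'$, which is bounded. ∎

### B.4 Proof of Theorem 4

By Proposition 3(i), we may assume (C′).

**(I) Drift of the zig-zag part.** We repeat the computation of Bierkens et al. (2019b). With $s_i=\theta_i\partial_{\xi_i}U$,
$$
\frac{\mathcal L_{\rm ZZ}V}{V}=\sum_i\Big[as_i+(s_i^++\gamma_i)\{e^{-2\phi(s_i)}-1\}\Big]+\sum_{i,j}\phi'(s_i)\,\theta_i\theta_j\,\partial_{\xi_i}\partial_{\xi_j}U .
$$
If $s_i\ge0$, the term in square brackets is at most
$$
as_i-s_i+\frac{s_i}{1+\delta s_i}\le-(1-a)s_i+\frac1\delta .
$$
If $s_i<0$, it equals $-(a-\gamma_i\delta)|s_i|$. Put $k=\min(1-a,\,a-\overline\gamma\delta)>0$. Since $0\le\phi'\le\delta/2$,
$$
\frac{\mathcal L_{\rm ZZ}V}{V}\le-k|\nabla_\xi U|+\frac p\delta+\frac{p\delta}2\|\mathrm{Hess}_\xi U\|.
$$
Let $m=k|\nabla_\xi U|/2$. By Assumption 2(A), there is $R$ such that
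$$
\mathcal L_{\rm ZZ}V\le-mV<0\qquad\text{outside }D_R.
\tag{4}
$$
For large $|\xi|$, the same assumption gives $U\ge|\nabla_\xi U|\ge1/g_1$, and hence $V\ge e^{aU}(1+\delta U)^{-p/2}$. So $m$ and $V$ both tend to infinity as $|\xi|\to\infty$, uniformly in $(\alpha,\theta)$.

**(II) Drift of the full process.** Let $w(\alpha)=e^{aU(0,\alpha)}$. By (C′), $V\asymp w$ on each slab. For fixed $\alpha$, the function $V$ attains its minimum over $(\xi,\theta)$, and $\mathcal L_{\rm ZZ}V\ge0$ at a minimizer. By (4), the minimizer lies in $D_R$. Hence $w/V$ is bounded on all of $\Omega$.

Because the updates are exact, $\mathcal QV$ does not depend on $\alpha$. Thus $\kappa V(0,\alpha,\theta)\ge\mathcal QV(0,0,\theta)>0$, and $w$ is bounded away from zero.

Take a smooth function $\chi(\xi)\in[0,1]$ that vanishes on $D_R$ and equals one outside $D_{R+1}$. For some $B>0$,
$$
\mathcal L_{\rm ZZ}(\chi V)=\chi\mathcal L_{\rm ZZ}V+(\theta\cdot\nabla\chi)V\le-m\chi V+Bw .
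$$
Set $W=\chi V+(2B/\eta)w$. The bounds on $w$ give $1+W\asymp W\asymp V$. Since $\mathcal L_{\rm ZZ}w=0$ and $Bw\le\eta W/2$,
$$
\mathcal LW\le-\tfrac\eta2W+(\eta\mathcal QW-m\chi V).
$$
Here $\mathcal QW$ is at most a constant times $\mathcal QV$. The term in parentheses is therefore negative outside a large slab, because $\mathcal QV\le\kappa V$ and $m\to\infty$. On that slab it is bounded above, because $\mathcal QV(\xi,\alpha,\theta)\le\kappa V(\xi,0,\theta)$.

Hence $\mathcal LW\le-\frac\eta2(W-H)$ for some $H>0$. Apply Dynkin's formula to $e^{\eta t/2}W(X_t)$, stopped on leaving $K_n$, and let $n\to\infty$ using Fatou's lemma. This gives
$$
P_tW\le e^{-\eta t/2}W+H\qquad(t\ge0).
\tag{5}
$$

**(III) Conclusion.** We use Harris' theorem in the form of Theorem 1.2 of Hairer and Mattingly (2011). Suppose that a Markov kernel $P$ and a function $W\ge0$ satisfy $PW\le cW+H$ with $0<c<1$, and that $P(x,\cdot)\ge\beta\nu$ on $\{W\le\ell\}$ for some $\beta>0$ and $\ell>2H/(1-c)$. Then $P$ has a unique invariant probability measure $\mu$, and there are $C_0<\infty$ and $0<\varrho<1$ such that
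$$
\|P^n\varphi-\mu(\varphi)\|_{1+W}\le C_0\,\varrho^n\,\|\varphi-\mu(\varphi)\|_{1+W}
$$
for all $n$, whenever $\|\varphi\|_{1+W}<\infty$.

The set $\{W\le5H\}$ lies in a slab, since $V\to\infty$ uniformly as $|\xi|\to\infty$. Moreover, Lemma 5(ii) now holds with slabs in place of boxes. Its proof used the bound on the initial $\alpha$ only to obtain $\overline\lambda$ and $\underline q$ in (3). On a slab, $\overline\lambda$ is finite by Assumption 2(B) and (C′), and $\underline q>0$ because $q$ does not depend on the current $\alpha$.

For large $T$, Harris' theorem therefore applies to $P=P_T$ with $c=1/2$ and $\ell=5H$, and $\mu=\tilde\pi$ by Proposition 1. Write $t=nT+s$ with $0\le s<T$. By (5), the operator $P_s$ has norm at most $1+H$ for $\|\cdot\|_{1+W}$. Since $1+W\asymp V$, the theorem follows with $\lambda=-T^{-1}\log\varrho$. ∎
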